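\documentclass[11pt,oneside]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\ts}{t_{\star}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Certifying the size of a graph with random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{graph inference, stopping rules, effective resistance, cover time}

\begin{abstract}
An observer follows a random walk on an unknown graph with $n$ vertices and $m$ edges, sees the degrees, and must decide when to stop and announce $n$. No prior information is available, and the answer must be approximately right, with a fixed high probability, on every finite connected graph. From the worst starting point this takes at least order $\ts=m+\thit$ steps, where $\thit$ is the maximal hitting time. Waiting until all edges have been crossed may take $\ts\log n$ steps. We show that the optimal worst-case bound lies strictly in between: it is $\ts\sqrt{\log n\log\log n}$. When $\thit=O(m)$, our algorithm stops after $O(m\sqrt{\log n})$ steps, which is again optimal. A second algorithm stops after $\sqrt{\ts(\ts+\tcov)}$ steps, up to powers of $\log\log n$, where $\tcov$ is the cover time. Both algorithms search for a small set of vertices between which the walk travels unusually rarely.
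\end{abstract}

\maketitle

\section{Introduction}

When does a random walk know that it has seen most of the graph? Ben-Hamou, Oliveira and Peres~\cite{BOP} showed that the size of a rapidly mixing graph can be estimated from a sublinear number of random walk steps. Their estimators need outside information, such as a bound on the relaxation time, in order to stop, and they proved that without it no sublinear stopping time exists. We ask how long it does take to stop when nothing is known.

We thus look for a self-stopping algorithm whose output $\widehat n$ satisfies
\[
\PP_x\left(\left|\frac{\widehat n}{n}-1\right|\leq\frac12\right)\geq 1-\eps
\]
for every finite connected graph and every starting vertex $x$. The natural unit of time is
\[
\ts=m+\thit ,
\]
which is the order of the time needed to cross a prescribed edge, in the worst case. There is an obvious solution: stop when every edge at every visited vertex has been crossed. It never errs and takes $O(\ts\log n)$ steps, and the logarithm is already present on stars and complete graphs. The walk has seen most of the graph much earlier, after $O(\ts)$ steps. At that time, however, many unexplored edges may remain, and any of them could lead to a much larger graph.

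\subsection{What we do}

The model is defined in Section~\ref{sec:definitions}. We observe there that estimating $n$ or $m$ amounts to finding an \emph{$\eps$-safe} stopping rule: one which, on every graph, visits each given vertex with probability at least $1-\eps$. On every graph, such a rule needs order $\ts$ steps from the worst starting point.

After some preparation in Section~\ref{sec:jumps}, we construct a safe rule in Section~\ref{sec:algo} and prove a matching lower bound in Section~\ref{sec:lower}. Together, Propositions~\ref{prop:algo} and~\ref{prop:lower} give our main result: for large $n$ and $1/n\leq\eps\leq1/4$,
\begin{equation}\label{eq:main}
\inf_{\tau\ \eps\text{-safe}}\ \ \max_{|V(G)|\leq n,\ x\in V(G)}\ \frac{\EE_x\tau}{\ts(G)}\ \asymp\ \sqrt{\log n\cdot\log\frac{\log n}{\eps}}\, .
\end{equation}
The rule does not depend on $n$ and uses a single trajectory, while the lower bound allows adaptive restarts. When $\thit=O(m)$, the same rule stops after $O(m\sqrt{\log n\log(1/\eps)})$ steps. On a bounded-degree expander or a three-dimensional torus, it therefore certifies the size in $O(n\sqrt{\log n})$ steps, well before the graph is covered. We also give an explicit graph with $\ts\asymp n$ on which every safe rule, even one designed for that graph, needs order $n\sqrt{\log n}$ steps.

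In Section~\ref{sec:cover} we refine the method so that it adapts to the cover time. For fixed $\eps$, the resulting rule stops after
\[
O\left(\sqrt{\ts\tcov}\,(\log\log n)^2+\ts(\log\log n)^3\right)
\]
steps. When $\tcov=O(\ts)$, as on the hypercube, this is within a factor $(\log\log n)^3$ of the lower bound $\ts$. We show that the term $\sqrt{\ts\tcov}$ is necessary for every order of $\tcov/\ts$ between $1$ and $\log n$.

Here is why a square root appears. Suppose that the walk runs for $Km$ steps. A vertex is likely to be missed only if its effective resistance to $x$ is at least of order $K$, so we want to test whether such remote vertices exist. They cannot be recognized one at a time. Even when all resistances are bounded, a given vertex may look remote with probability $e^{-O(K)}$, and many will do so unless $K\gtrsim\log n$. But resistance changes by at most $1$ along an edge, so a remote vertex is preceded by order $K$ well-separated vertices. When all resistances are bounded, a given set of that size looks well separated with probability only $e^{-\Omega(K^2)}$. There are $n^{\Theta(K)}$ such sets, which is too many for a union bound. A bisection procedure reduces their number to $n^{1+o(1)}$, and then $K\asymp\sqrt{\log n}$ suffices.

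\subsection{Background}

Graph size can be estimated from collisions of stationary samples, as in Katzir et al.~\cite{KLSC}, from return times~\cite{BKLRT,CRS}, or from intersections of paths~\cite{BOP}. In each case the required length of the walks depends on unknown features of the graph. The data-driven confidence intervals of Hsu, Kontorovich and Szepesv\'ari~\cite{HKS} concern chains on a known state space.

The closest results to ours are two lower bounds. Section~6 of~\cite{BOP} shows that self-stopping requires $\Omega(n)$ steps, even on graphs promised to have polylogarithmic mixing time. Kanade, Mallmann-Trenn and Verdugo~\cite{KMV} give an example requiring $\Omega(m)$ neighbour queries. Both hide a large graph behind an unexplored edge, and Proposition~\ref{prop:safe} below uses the same idea. The only general upper bound we know of comes from exploring until no unexplored edge remains (see for instance~\cite{Br}).

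Several of our tools are borrowed. Doubling a guess with summable error probabilities is how~\cite{BOP} stop when a bound on the relaxation time is given. We control local times through the Gaussian free field as Ding, Lee and Peres~\cite{DLP} do, and the use of $\log\log n$ resistance scales in Section~\ref{sec:cover} follows Kahn, Kim, Lov\'asz and Vu~\cite{KKLV}. The lower bound uses the second moment method for mixtures of alternatives~\cite{IS}. Its iterated logarithm has the same origin as the one in sequential testing~\cite{Fa}.

\medskip

The graphs in our lower bounds are sparse but have vertices of large degree, and we do not determine the worst case among bounded-degree graphs. We also leave open whether the powers of $\log\log n$ in Section~\ref{sec:cover} can be reduced to match~\eqref{eq:main}.

\section{Notation and definitions}\label{sec:definitions}

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\geq2$ vertices and $m$ edges, and $0<\eps\leq1/4$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. We use simple random walk, since laziness only changes running times by a factor of at most $2$. We write $T_y$ for the hitting time of $y$, $\thit=\max_{x,y}\EE_xT_y$, and $\tcov$ for the expected time to visit all vertices from the worst starting point.

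\subsection*{Resistances}

We use standard facts on electrical networks, for which see~\cite{LP}. The effective resistance $R$ is a metric on $V$, bounded by the graph distance. Put $\rho=\max\{1,\max_{y,z}R(y,z)\}$. The commute time identity $\EE_yT_z+\EE_zT_y=2mR(y,z)$ gives
\begin{equation}\label{eq:tstar}
m\rho\leq\ts\leq3m\rho .
\end{equation}
A set $Z\subset V$ is \emph{$\Delta$-separated} if $R(z,w)>\Delta$ for all distinct $z,w\in Z$. We write $\len(Z)$ for the total length of a minimal spanning tree of the metric space $(Z,R)$.

\subsection*{Safe stopping rules}

As in~\cite{BOP}, an algorithm sees only the \emph{profile} of the trajectory: the degree of each vertex visited, and which visits are to the same vertex. At each time, using the profile and independent randomness, a \emph{rule} either stops, makes a random walk step, or restarts from the initial vertex $x$ at the cost of one step. Its stopping time is denoted by $\tau$. The rule is \emph{$\eps$-safe} if
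\[
\PP_x(\tau<T_y)\leq\eps\qquad\text{for all $G$ and all $x,y\in V$.}
\]

\begin{proposition}\label{prop:safe}
\leavevmode
\begin{enumerate}
\item For an $\eps$-safe rule with $\tau<\infty$ a.s., let $\widehat n$ be the number of visited vertices and $\widehat m$ half the sum of their degrees. Then $\PP_x((1-\delta)n\leq\widehat n\leq n)\geq1-\eps/\delta$ for all $\delta>0$, and likewise for $\widehat m$.
\item If a self-stopping algorithm has probability at most $\eps$ of returning a value below $n/2$, for all $G$ and $x$, then it is $\eps$-safe. The same holds with $m$ in place of $n$.
\item On every graph, an $\eps$-safe rule satisfies $\min_x\EE_x\tau\geq(1-\eps)m$ and $\max_x\EE_x\tau\geq(1-\eps)\thit$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
(1) Apply Markov's inequality to $n-\widehat n$ and $m-\widehat m$.

(2) Attach a path of length $M$ at $y\neq x$. This does not affect the profile before $T_y$. Hence, on $G$, the probability of stopping before $T_y$ with an output below $M/2$ is at most $\eps$. Let $M\to\infty$.

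(3) We may assume $\EE_x\tau<\infty$. Subdividing an edge by a new vertex $y$ shows that this edge is crossed by time $\tau$ with probability at least $1-\eps$, which gives the first bound. For the second, choose $x,y$ with $\EE_xT_y=\thit$ and let $g(z)=\EE_zT_y$, for the walk without restarts. A restart cannot decrease $g$, so $g(X_t)+t$ is a submartingale up to time $T_y$. Optional stopping at $\tau\wedge T_y$ gives $\thit\leq\EE_x\tau+\eps\thit$.
\end{proof}

\section{Jumps of a random walk within a set}\label{sec:jumps}

Give each visit to a vertex $z$ an independent exponential duration of rate $\deg(z)$. An algorithm can generate these durations itself. A \emph{$u$-sample} is the resulting continuous-time walk, started at $x$ and run until it has spent time $u$ at $x$. Since a sample ends at $x$, a single trajectory provides as many independent samples as we wish. Let $\ell_z$ be the time that the sample spends at $z$. Then $\EE\ell_z=u$, the expected number of steps is $2mu$, and
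\begin{equation}\label{eq:miss}
\PP(\text{the sample misses }y)=e^{-u/R(x,y)} .
\end{equation}
A set $A$ is \emph{balanced} in the sample if $u/2<\ell_z<2u$ for all $z\in A$.

Let $Z\subset V$ with $|Z|\geq2$. The walk watched only while it is in $Z$ is a continuous-time Markov chain. For $z\ne w$, its jump rate $c_Z(z,w)$ is $\deg(z)$ times the probability that the walk from $z$ first returns to $Z$ at $w$. These rates are the conductances of the reduced network on $Z$, which has the same effective resistances as $G$. The total rate $c_Z(z)=\sum_{w\neq z}c_Z(z,w)$ is the effective conductance between $z$ and $Z\setminus\{z\}$, so
\begin{equation}\label{eq:c-lower}
c_Z(z)\geq 1/R(z,w)\qquad\text{for all }w\in Z\setminus\{z\}.
\end{equation}
Foster's theorem for the reduced network states that $\sum_{\{z,w\}}c_Z(z,w)R(z,w)=|Z|-1$. Therefore
\begin{equation}\label{eq:c-upper}
\sum_{z\in Z}c_Z(z)\leq\frac{2|Z|}{\Delta}\qquad\text{if $Z$ is $\Delta$-separated.}
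\end{equation}
For $A\subset Z$, let $S(A,Z)$ be the number of jumps of the chain on $Z$, within the sample, that start from a vertex of $A$. Write $S(Z)=S(Z,Z)$ and $S(\emptyset)=0$.

\begin{proposition}\label{prop:counts}
Let $A\subset Z$ and $\kappa=\sum_{z\in A}c_Z(z)$. In a $u$-sample,
\begin{align}
\PP\big(A\text{ balanced},\ S(A,Z)\leq\theta\big)&\leq e^{-u\kappa/16}&&\text{if }\theta\leq u\kappa/4,\label{eq:few}\\
\PP\big(A\text{ balanced},\ S(A,Z)\geq\theta\big)&\leq e^{-\theta/6}&&\text{if }\theta\geq4u\kappa.\label{eq:many}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:balance}
There is an absolute constant $c_0>0$ such that, if $\len(Z\cup\{x\})\leq r$, then in a $u$-sample
\[
\PP(Z\text{ is not balanced})\lesssim e^{-c_0u/r}.
\]
\end{proposition}

The second bound does not depend on $|Z|$. To prove it we use the generalized second Ray--Knight theorem.

\begin{lemma}[\cite{EKMRS}; see also \cite{DLP}, Theorem 1.14]\label{lem:RK}
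Let $(\eta_z)_{z\in V}$ be a centered Gaussian process with $\eta_x=0$ and $\EE(\eta_z-\eta_w)^2=R(z,w)$, independent of the $u$-sample. Then $(\ell_z+\frac12\eta_z^2)_{z\in V}$ and $(\frac12(\eta_z+\sqrt{2u})^2)_{z\in V}$ have the same law.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:counts}]
Continue the walk forever. The successive holding times at $z$ of the chain on $Z$ are the gaps of a Poisson process $\Pi_z$ of rate $c_Z(z)$, and these processes are independent. The number of jumps from $z$ within the sample lies between $\Pi_z(\ell_z-)$ and $\Pi_z(\ell_z)$. If $A$ is balanced, then
\[
\sum_{z\in A}\Pi_z(u/2)\leq S(A,Z)\leq\sum_{z\in A}\Pi_z(2u).
\]
The two sums are Poisson with means $u\kappa/2$ and $2u\kappa$. We conclude with the Chernoff bounds $\PP(\xi\leq\mu/2)\leq e^{-\mu/8}$ and $\PP(\xi\geq2\mu)\leq e^{-\mu/3}$, for $\xi$ Poisson with mean $\mu$.
\end{proof}

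\begin{proof}[Proof of Proposition~\ref{prop:balance}]
If $|\eta_z|\leq\sqrt u/4$, then $\frac12\eta_z^2\leq u/32$ and $\frac12(\eta_z+\sqrt{2u})^2\in[2u/3,3u/2]$. By Lemma~\ref{lem:RK},
\[
\PP(Z\text{ is not balanced})\leq2\,\PP\Big(\max_{z\in Z}|\eta_z|>\sqrt u/4\Big).
\]
A tour from $x$ around a minimal spanning tree of $Z\cup\{x\}$ gives times $t_z\in[0,2r]$ with $R(z,w)\leq|t_z-t_w|$. Comparing $\eta$ with Brownian motion at these times, the Sudakov--Fernique inequality gives $\EE\max_Z\eta_z\leq2\sqrt r$. Each $\eta_z$, $z\in Z$, has variance at most $r$, so the claim follows from Gaussian concentration of the maximum.
\end{proof}

\section{A self-stopping algorithm for general graphs}\label{sec:algo}

\subsection{Searching along a path}

Fix a $u$-sample and a \emph{scale} $\Delta\geq1$, and put $K=u/\Delta$. A vertex $w$ \emph{looks close} to a set $Z$ if $w\in Z$, or if $S(\{z\},\{z,w\})>K/4$ for some $z\in Z$.

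Let $\gamma=(\gamma_0,\dots,\gamma_p)$ be a fixed path in $G$ from $a$ to $b$, with $p\leq2^h$ for an integer $h\geq1$, and let $Z\ni a$. The \emph{bisection of $\gamma$ relative to $Z$} starts from $(i,j)=(0,p)$. As long as $j-i\geq2$, it \emph{probes} $\gamma_k$, where $k=\lfloor(i+j)/2\rfloor$. It then replaces $i$ by $k$ if $\gamma_k$ looks close to $Z$, and $j$ by $k$ otherwise. At most $h$ vertices are probed.

For $J\geq2$, a \emph{candidate} of $\gamma$ is a set of $J$ distinct vertices $z_1,\dots,z_J$ such that $z_1=a$ and each $z_{j+1}$ is probed in the bisection relative to $\{z_1,\dots,z_j\}$. There are at most $h^{J-1}$ candidates.

\begin{lemma}\label{lem:search}
\leavevmode
\begin{enumerate}
\item Suppose that $R(z,b)\geq16\Delta$ for all $z\in Z$. There is a vertex $w$, not depending on the sample, with $\Delta<\min_{z\in Z}R(z,w)<16\Delta$ and
\[
\PP(Z\text{ is balanced and $w$ is not probed})\leq h|Z|e^{-K/24}.
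\]
\item Suppose that $R(a,b)\geq16\Delta(J-1)$. There is a $\Delta$-separated set $Z^*\ni a$ of size $J$, not depending on the sample, with $\len(Z^*)\leq16\Delta J$ and
\[
\PP(Z^*\text{ is balanced and is not a candidate})\leq hJ^2e^{-K/24}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
(1) Let $d(v)=\min_{z\in Z}R(z,v)$. Consider an ideal bisection which replaces $i$ when $d(\gamma_k)\leq\Delta$, replaces $j$ when $d(\gamma_k)\geq16\Delta$, and otherwise halts with $w=\gamma_k$. It maintains $d(\gamma_i)\leq\Delta$ and $d(\gamma_j)\geq16\Delta$. Since $d$ changes by at most $1$ along an edge, it cannot reach $j-i=1$, so it halts at some $w$.

The actual bisection probes $w$ provided it agrees with the ideal one at each earlier ideal probe $v$. These probes are deterministic. Work on the event that $Z$ is balanced. If $d(v)\leq\Delta$, then $v$ fails to look close with probability at most $e^{-K/16}$, by~\eqref{eq:few}. If $d(v)\geq16\Delta$, then $v$ looks close with probability at most $|Z|e^{-K/24}$, by~\eqref{eq:many}. Sum over the at most $h$ probes.

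(2) Let $Z_1=\{a\}$, and obtain $Z_{j+1}$ from $Z_j$ by adding the vertex given by (1). Inductively $\len(Z_j)\leq16\Delta(j-1)$. For $j<J$, all points of $Z_j$ are therefore at resistance at least $16\Delta$ from $b$, so (1) does apply. Take $Z^*=Z_J$ and sum the error probabilities.
\end{proof}

\subsection{The algorithm}

Let $C\geq4$ be an absolute constant, fixed in the proof below. All samples are independent.

\begin{algo}\label{algo:main}
For $k=1,2,\dots$, put $\Delta=2^k$ and $L=L_k=C\log(k/\eps)$, and run the following stage.
\begin{enumerate}
\item Draw a $\Delta L$-sample and let $N$ be the number of vertices it visits. Put
\[
J=\Big\lceil\sqrt{(\log N)/L}\Big\rceil+2,\qquad K=JL,\qquad u=K\Delta .
\]
\item Draw a $u$-sample. If it visits more than $2N$ vertices, go to stage $k+1$. Otherwise, for each visited vertex $y$, choose a self-avoiding path from $x$ to $y$ among the edges crossed.
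\item Draw a $u$-sample and use it to list the candidates of all these paths, with size $J$ and scale $\Delta$.
\item Draw a $u$-sample. If some candidate $Z$ is balanced in it and has $S(Z)\leq8JK$, go to stage $k+1$. Otherwise stop.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:algo}
For $C$ large enough, the following hold.
\begin{enumerate}
\item Algorithm~\ref{algo:main} is $\eps$-safe.
\item On every graph with $n\geq1/\eps$ and from every $x$,
\[
\EE_x\tau\lesssim\ts\sqrt{\log n\cdot\log\frac{\log(3\rho)}{\eps}}\, .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:algo}]
In a given stage we may take $h=\lceil\log_2(2N)\rceil$. Since $JK=J^2L\geq\log N+4L$,
\begin{equation}\label{eq:sizes}
2N\leq e^{JK}\qquad\text{and}\qquad h\leq2JK\leq2K^2\leq e^{2K}.
\end{equation}

(1) Fix $v\in V$. Suppose that stage $k$ is reached, condition on its step 1, and put $r=16\Delta J$, so that $u/r=L/16$. If $R(x,v)\leq r$, step 2 misses $v$ with probability at most $e^{-L/16}$, by~\eqref{eq:miss}.

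If $R(x,v)>r$, we show that the stage is unlikely to stop. Along a path from $x$ to $v$ there is a vertex $y$ with $r-1\leq R(x,y)\leq r$, and step 2 misses $y$ with probability at most $e^{-L/16}$. Condition on an outcome of step 2 which visits $y$ and at most $2N$ vertices. Let $Z^*\ni x$ be the set given by Lemma~\ref{lem:search}(2) for the chosen path from $x$ to $y$. For the algorithm to stop, one of three events must occur.
\begin{itemize}
\item $Z^*$ is unbalanced in step 3 or step 4. By Proposition~\ref{prop:balance}, this has probability $\lesssim e^{-c_0L/16}$.
\item $Z^*$ is balanced in step 3 but is not a candidate. This has probability at most $2K^4e^{-K/24}\lesssim e^{-L/48}$.
\item $Z^*$ is balanced in step 4 and $S(Z^*)>8JK$. By~\eqref{eq:c-upper} we have $u\kappa\leq2JK$, so by~\eqref{eq:many} this has probability at most $e^{-JK}$.
\end{itemize}
In both cases, the probability of stopping at stage $k$ without having visited $v$ is $\lesssim e^{-cL}=(\eps/k)^{cC}$, for an absolute $c>0$. As $\eps/k\leq1/4$, we can choose $C$ so that it is at most $\eps/(2k^2)$. Now sum over $k$.

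(2) Let $k\geq k_0=\lceil\log_2(64\rho)\rceil$. Step 1 misses each vertex with probability at most $e^{-L}$, so $\PP(N<n/2)\leq2e^{-L}$. This bounds the probability of leaving the stage at step 2. By~\eqref{eq:sizes}, step 3 lists at most $2Nh^{J-1}\leq e^{3JK}$ candidates. For each of them, \eqref{eq:c-lower} gives $u\kappa\geq uJ/\rho\geq64JK$. By~\eqref{eq:few}, a given candidate prevents stopping in step 4 with probability at most $e^{-4JK}$. Stage $k$ therefore fails to stop with probability at most $3e^{-L}\leq1/8$, independently of the past.

If stage $k$ is reached, its expected number of steps is $\lesssim m2^k(L_k+\sqrt{L_k\log n})$. This expression grows by a factor between $2$ and $4$ from one stage to the next. Hence
\begin{equation}\label{eq:time}
\EE_x\tau\lesssim m\rho\left(L_{k_0}+\sqrt{L_{k_0}\log n}\right),\qquad L_{k_0}\lesssim\log\frac{\log(3\rho)}{\eps}.
\end{equation}
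Since $\rho\leq n$, we have $L_{k_0}\lesssim\log n$ when $n\geq1/\eps$. We conclude by~\eqref{eq:tstar}.
\end{proof}

The bound~\eqref{eq:time} holds for graphs of any size, and it gives the upper bound in~\eqref{eq:main}. If $\thit=O(m)$, then $\rho=O(1)$ and the iterated logarithm disappears.

\section{Lower bounds for self-stopping algorithms}\label{sec:lower}

\begin{proposition}\label{prop:lower}
There is an absolute constant $n_0$ such that the following hold for all $n\geq n_0$ and $1/n\leq\eps\leq1/4$.
\begin{enumerate}
\item There are a graph on $n$ vertices with $m\asymp\ts\asymp n$, and a vertex $x$, such that every $\eps$-safe rule has
\[
\EE_x\tau\gtrsim n\sqrt{\log n\cdot\log(1/\eps)}\, .
\]
\item For every $\eps$-safe rule, there are a graph on at most $n$ vertices and a vertex $x$ such that
\[
\EE_x\tau\gtrsim\ts\sqrt{\log n\cdot\log\frac{\log n}{\eps}}\, .
\]
\end{enumerate}
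\end{proposition}

The construction hides one long path among many similar paths which have shortcuts to their root. Fix integers $r,J,L\geq1$, and put
\[
K=JL,\qquad u=Kr,\qquad s=\lceil e^{12JK}\rceil .
\]
A \emph{link} is a path with $r$ edges. The \emph{open gadget} is the following tree, rooted at $o$.
\begin{enumerate}
\item Take vertices $o=v_0,v_1,\dots,v_J$ and join consecutive ones by links.
\item For $1\leq i\leq J$ and $1\leq\sigma\leq s$, add a link from $v_i$ to a new leaf $a_{i,\sigma}$, and a link from $o$ to a new leaf $b_{i,\sigma}$.
\end{enumerate}
A \emph{closed gadget} is obtained by choosing $\sigma_1,\dots,\sigma_J$ and identifying $a_{i,\sigma_i}$ with $b_{i,\sigma_i}$ for each $i$. All choices give isomorphic rooted graphs, in which every vertex is within distance $3r$ of $o$. Together, $s$ gadgets have $sJr(2s+1)\leq re^{27JK}$ edges.

Let $F$ be a connected graph with two marked vertices $x$ and $o$, possibly reduced to the single vertex $x=o$. Let $D\geq|E(F)|+re^{27JK}$ be an integer. Form $G$ by attaching to $F$, at $o$, $s$ closed gadgets and $D$ pendant edges. Form $F'$ in the same way, but with one of the $s$ gadgets open, and let $o'$ be the vertex $v_J$ of that gadget. Both graphs have at most $2D$ edges. For a given rule, write $p(F,o)=\PP^F_x(\tau<T_o)$, which is $0$ if $x=o$.

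\begin{lemma}\label{lem:dichotomy}
For every $\frac14$-safe rule,
\[
\EE^G_x\tau\geq\frac{DKr}{4}\qquad\text{or}\qquad p(F',o')\geq p(F,o)+\frac{e^{-L}}{32}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
\emph{One gadget.} The excursions from $o$ into a gadget, indexed by the time spent at $o$, form a Poisson process. Call its restriction to $[0,u]$ the \emph{record} of the gadget. Excursions are recorded with the names of their vertices. Identified vertices receive new names, so the record determines the degrees seen inside the gadget. Let $Q$ be the law of the record of an open gadget, and $P$ that of a closed gadget with independent uniform $\sigma_1,\dots,\sigma_J$.

For a record of the open gadget, let $f_i$ be the proportion of indices $\sigma$ such that neither $a_{i,\sigma}$ nor $b_{i,\sigma}$ is visited, and let $f=f_1\cdots f_J$. For fixed $\sigma_1,\dots,\sigma_J$, the laws of the open and closed records agree on records that avoid the identified vertices. Averaging, we get $P\geq f\cdot Q$ as measures.

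Let $A$ be the set of open records which miss $v_J$ and have $f\geq e^{-6JK}$. We claim that
\begin{equation}\label{eq:q}
q:=Q(A)\geq e^{-L}/2 .
\end{equation}
Under $Q$, Markov's inequality gives $\sum_{i=1}^J\ell_{v_i}\leq4Ju$ with probability at least $3/4$. Condition on such values of the $\ell_{v_i}$. The leaves linked to $v_i$, for $0\leq i\leq J$, are then missed independently, each with probability $e^{-\ell_{v_i}/r}$. So $sf_i$ is binomial with parameters $s$ and $\alpha_i=e^{-(u+\ell_{v_i})/r}$, and $\prod_i\alpha_i\geq e^{-5JK}$. By Chebyshev's inequality, $f_i\geq\alpha_i/2$ for all $i$, except with probability at most $4Je^{5JK}/s\leq1/4$. Thus $Q(f\geq e^{-6JK})\geq1/2$. The record misses $v_J$ with probability $e^{-u/(Jr)}=e^{-L}$. Conditioning on this event amounts to deleting the excursions that reach $v_J$, which can only increase $f$. This proves~\eqref{eq:q}.

Let $\Lambda$ be the density of $Q(\,\cdot\cap A)$ with respect to $P$. Then $\Lambda\leq e^{6JK}$ and $\int\Lambda\,dP=q$. For independent records $W_1,\dots,W_s$ of law $P$, put $\overline\Lambda=\frac1s\sum_j\Lambda(W_j)$. Chebyshev's inequality gives
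\begin{equation}\label{eq:LLN}
\PP\big(\overline\Lambda<q/2\big)\leq\frac{4e^{6JK}}{sq}\leq8e^{-5JK}\leq\frac1{16}.
\end{equation}

\emph{Running the rule on the records.} Take independent records for the $s$ gadgets, and a rate-one Poisson process on $[0,u]$ for each of the other edges at $o$. Order all the points by time. Whenever the rule makes a random walk step from $o$, use the next point. If it is an excursion, follow it until it ends or the rule restarts. If it belongs to one of the other edges, cross that edge. All other steps use independent randomness. Until the points run out, this generates the trajectory with the correct law, whichever gadgets are open.

Let $\mathcal B$ be the event that the $D$ pendant edges carry at least $Du/2$ points, so that $\PP(\mathcal B^c)\leq e^{-Du/8}\leq1/16$. On $\mathcal B$, the points suffice for the first $Du/2$ steps. Hence the indicator of
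\[
\mathcal S=\mathcal B\cap\{T_o\leq\tau\leq Du/2\}
\]
is a function of the records and the remaining randomness, and it is the same function whichever gadgets are open.

\emph{Change of measure.} Suppose that $\EE_x^G\tau<Du/4$. When all records have law $P$, the graph is isomorphic to $G$. Markov's inequality and safety then give $\PP(\mathcal S)\geq\frac12-\frac14-\frac1{16}=\frac3{16}$. When $W_j$ has law $Q$ instead, the graph is isomorphic to $F'$, and $T_o\leq\tau<T_{o'}$ on $\mathcal S\cap\{W_j\in A\}$. Averaging over $j$ and using~\eqref{eq:LLN},
\[
\PP_x^{F'}(T_o\leq\tau<T_{o'})\geq\EE\big[\mathbf 1_{\mathcal S}\overline\Lambda\big]\geq\frac q2\left(\frac3{16}-\frac1{16}\right)\geq\frac{e^{-L}}{32},
\]
where the expectation is taken with all records of law $P$. Finally, $T_o\leq T_{o'}$, and the profiles on $F$ and $F'$ have the same law before $T_o$. So the left-hand side equals $p(F',o')-p(F,o)$.
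\end{proof}

\begin{lemma}\label{lem:single}
Let $n$ be large enough, $r\leq\sqrt n$, $J^2L\leq(\log n)/100$ and $\eps\leq\min\{1/4,e^{-L}\}$. Let $F$ be a single vertex, and choose $D$ so that $G$ has $n$ vertices. Then $m\asymp n$, $\ts\asymp nr$, and every $\eps$-safe rule has $\EE^G_x\tau\gtrsim JL\,\ts$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
We have $re^{27JK}\leq n^{0.77}$, so $D\geq n/2$, and this value of $D$ is allowed. As $r\leq\rho\leq6r$, \eqref{eq:tstar} gives $\ts\asymp nr$. Run the rule four times independently, with restarts in between. The combined rule is $\eps^4$-safe, and $\eps^4\leq e^{-L}/64$. This excludes the second alternative of Lemma~\ref{lem:dichotomy}. Hence $4\EE_x^G\tau+3\geq DKr/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In both parts we choose an integer $L\leq(\log n)/100$ and put $J=\lfloor\sqrt{(\log n)/(100L)}\rfloor$, so that $K=JL\asymp\sqrt{L\log n}$.

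(1) Apply Lemma~\ref{lem:single} with $r=1$ and $L=\lceil\frac1{200}\log(1/\eps)\rceil$.

(2) Let $L=\lceil\frac1{400}\log(\eps^{-1}\log n)\rceil$. We iterate the construction, starting from the single vertex $F_0$, with $o_0=x$. Given $(F_k,o_k)$, let $r_k$ be the larger of $1$ and the diameter of $F_k$, and let $D_k=|E(F_k)|+\lceil r_ke^{27JK}\rceil$. With these parameters, the construction gives a graph $G_k$ and a pair $(F_{k+1},o_{k+1})=(F_k',o_k')$. The diameter of $G_k$ is at most $6r_k$, so $\ts(G_k)\leq36D_kr_k$ by~\eqref{eq:tstar}.

Safety gives $p(F_k,o_k)\leq\eps$ for all $k$. The first alternative of Lemma~\ref{lem:dichotomy} must therefore hold for some $k\leq32\eps e^L\leq90\sqrt{\log n}$. For this $k$,
\[
\EE_x^{G_k}\tau\geq K\,\ts(G_k)/144 .
\]
It remains to bound the size of $G_k$. For all $j$ we have $r_{j+1}\leq6Jr_j$ and $|E(F_{j+1})|\leq2D_j$. Hence $D_k\leq2^{k+1}\lceil(6J)^ke^{27JK}\rceil\leq n^{0.27+o(1)}$, uniformly in $\eps$. So $G_k$ has at most $n$ vertices when $n$ is large.
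\end{proof}

\section{Algorithms that adapt to the cover time}\label{sec:cover}

\subsection{Iterating the test}

Algorithm~\ref{algo:main} pays for a union bound over $n$ possible remote vertices. We now shrink the list of these vertices in several rounds. Let $\cN(\delta)$ be the largest size of a $\delta$-separated set, so that $\cN(\rho)=1$. The cover time enters through the following form of Matthews' bound.

\begin{lemma}[\cite{KKLV}, Theorem 1.3]\label{lem:KKLV}
For all $\delta>0$, we have $\tcov\geq m\delta\log\cN(\delta)$.
\end{lemma}

\begin{algo}\label{algo:cover}
For $k=1,2,\dots$, put $u=2^k$ and run the following stage.
\begin{enumerate}
\item Draw a $u$-sample. Let $Y_0$ be the set of vertices it visits, and fix a spanning tree of $Y_0$ among the edges crossed. All paths below lie in this tree. Put
\[
h=\lceil\log_2(2|Y_0|)\rceil,\qquad L=\lceil C\log(kh/\eps)\rceil,\qquad r=u/L .
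\]
\item Draw $3L$ further $u$-samples, one for each of the operations (a), (b), (c) in each round $i=1,\dots,L$. For every $J\in\{2,4,8,\dots\}$ such that $\Delta:=r/(64JL)\geq1$, put $K=u/\Delta$ and use these samples to compute $Y_1,\dots,Y_L$ as follows.
\begin{enumerate}
\item For each $y\in Y_{i-1}$, bisect the path from $x$ to $y$ relative to $\{x\}$, at scale $r$. Let $Y'$ consist of $Y_{i-1}$ and all the vertices probed.
\item For each $a\in Y'$, list the candidates of the path from $a$ to $x$, with size $J$ and scale $\Delta$.
\item Call a set $U$ \emph{admissible} if it is a union of disjoint candidates, is balanced, and has $S(U)\leq24K|U|$. The empty set is admissible. Let $Y_i$ be an admissible set that is maximal for inclusion.
\end{enumerate}
\item Stop if $Y_L=\emptyset$ for some $J$. Otherwise go to stage $k+1$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:cover}
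For a large enough absolute constant $C\geq4$, the following hold.
\begin{enumerate}
\item Algorithm~\ref{algo:cover} is $\eps$-safe.
\item On every graph with $n\geq1/\eps$ and from every $x$, writing $\lambda=\log(\eps^{-1}\log n)$,
\[
\EE_x\tau\lesssim\lambda^2\sqrt{\ts\tcov}+\lambda^3\ts .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
(1) Fix $v\in V$ and a stage $k$, and put $\bar r=u/(C\log(k/\eps))\geq r$. If $\bar r<1$, no $J$ is allowed and the stage does not stop, so assume $\bar r\geq1$. If $R(x,v)\leq2\bar r$, step 1 misses $v$ with probability at most $(\eps/k)^{C/2}$. Otherwise some vertex $y$ has $\bar r\leq R(x,y)\leq2\bar r$, and the same bound holds for the probability that $y\notin Y_0$.

Condition on an outcome of step 1 with $y\in Y_0$, and fix $J$. Put $\beta=16\Delta J$ and $r_i=r-2\beta i$, so that $r_i\geq r/2\geq\beta$ for $i\leq L$. We claim that, for an absolute $c>0$:
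\begin{quote}
if $Y_{i-1}$ contains a vertex $y'$ with $R(x,y')\geq r_{i-1}$, then, except with conditional probability $\lesssim he^{-cL}$, the set $Y_i$ contains a vertex at resistance at least $r_i$ from $x$.
\end{quote}
There are $L$ rounds and at most $k$ values of $J$. The claim thus bounds the conditional probability of stopping by a constant times $kLhe^{-cL}$. For $C$ large, the total probability of stopping at stage $k$ without having visited $v$ is then at most $\eps/(2k^2)$, as required.

To prove the claim, take $a=y'$ if $R(x,y')<16r$. Otherwise take the vertex $a$ given by Lemma~\ref{lem:search}(1) at scale $r$. Since $\{x\}$ is always balanced, $a\in Y'$ except with probability at most $he^{-L/24}$. In both cases $r_{i-1}\leq R(x,a)<16r$. Let $Z^*\ni a$ be given by Lemma~\ref{lem:search}(2) for the path from $a$ to $x$. Then $\len(Z^*)\leq\beta$ and $\len(Z^*\cup\{x\})\leq17r$, and $K=64JL^2$. By Proposition~\ref{prop:balance} and Lemma~\ref{lem:search}(2), except with probability $\lesssim he^{-cL}$, the set $Z^*$ is listed in (b) and is balanced in (c).

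Let $B=\{w:R(x,w)<r_i\}$. We show that the walk rarely travels between $Z^*$ and $B$. Let $\phi$ be the voltage of the unit current from $x$ to $a$, with $\phi(a)=0$ and $\phi(x)=R(x,a)$. By reciprocity and the maximum principle, $|\phi(w)-\phi(w')|\leq R(w,w')$ for all $w,w'$. Hence $\phi\leq\beta$ on $Z^*$ and $\phi>2\beta$ on $B$. Let $\psi$ be the truncation of $\phi$ to $[\beta,2\beta]$, and let $\mathcal E$ be the Dirichlet form of $G$. Then
\[
\mathcal E(\psi,\psi)\leq\mathcal E(\psi,\phi)=\psi(x)-\psi(a)=\beta ,
\]
so the effective conductance between $Z^*$ and $B$ is at most $1/\beta$. Also $c_{Z^*\cup B}(z,w)\leq c_{Z^*}(z,w)$ for $z,w\in Z^*$. With~\eqref{eq:c-upper}, this gives
\[
\sum_{z\in Z^*}c_{Z^*\cup B}(z)\leq\frac{2J}{\Delta}+\frac1\beta\leq\frac{3J}{\Delta}.
\]
By~\eqref{eq:many}, outside a further event of probability at most $e^{-2JK}$, we have $S(Z^*,Z^*\cup B)\leq12JK$ in (c).

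Now let $U\subset B$. A jump of the chain on $U\cup Z^*$ is either a jump of the chain on $U$, or it begins or ends a sojourn at a vertex of $Z^*$. The sample ends at $x\in B$, so each such sojourn ends with a jump counted in $S(Z^*,Z^*\cup B)$. Therefore
\[
S(U\cup Z^*)\leq S(U)+24JK\qquad\text{for all }U\subset B .
\]
If $Y_i$ were contained in $B$, then $Y_i\cup Z^*$ would be a strictly larger admissible set. This proves the claim.

(2) Let $\bar L=\bar L_k\geq L$ be the value that $L$ takes when $|Y_0|=n$. For a large absolute constant $C_1$, consider a stage such that
\begin{equation}\label{eq:large-u}
u\geq C_1\left(\rho\bar L^2+\bar L\sqrt{\rho\,\tcov/m}\right),
\end{equation}
and condition on step 1. Since $\Delta=u/(64JL^2)$, some allowed $J$ has $200\rho\leq\Delta<400\rho$. For this $J$, \eqref{eq:large-u} gives $uJ\geq256\,\tcov/m$. Put
\[
\delta_i=2^{i-L}\rho,\qquad H_i=\frac{uJ}{64\delta_i}\geq\frac{2^{L-i}C_1JL^2}{64}.
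\]
We show by induction that $|Y_i|<2\cN(\delta_i)$ for $1\leq i\leq L$, round $i$ failing with probability at most $2e^{-H_i}$.

Round $i$ lists at most $|Y_{i-1}|(h+1)^J$ candidates. We have $\log2+J\log(h+1)\leq2JL\leq H_i/2$. Moreover $\log|Y_0|\leq h\leq2^L\leq H_1/2$, and for $i\geq2$ Lemma~\ref{lem:KKLV} gives
\[
\log\cN(\delta_{i-1})\leq\frac{2\tcov}{m\delta_i}\leq\frac{H_i}{2}.
\]
So there are at most $e^{H_i}$ candidates.

Let $U$ be a union of $j$ disjoint candidates with $|U|\geq2\cN(\delta_i)$. The points of $U$ with no other point of $U$ within resistance $\delta_i$ form a $\delta_i$-separated set, so they make up at most half of $U$. By~\eqref{eq:c-lower},
\[
u\sum_{z\in U}c_U(z)\geq\frac{u|U|}{2\delta_i}=32jH_i\geq100K|U| .
\]
By~\eqref{eq:few}, $U$ is admissible with probability at most $e^{-2jH_i}$. Summing over all such $U$ gives at most $\sum_{j\geq1}e^{-jH_i}\leq2e^{-H_i}$, which completes the induction.

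With probability at least $1-\sum_i2e^{-H_i}\geq7/8$, we thus have $|Y_L|<2\cN(\rho)=2$. As $|Y_L|$ is a multiple of $J$, the set $Y_L$ is then empty and the algorithm stops.

If stage $k$ is reached, its expected number of steps is $\lesssim m2^k\bar L_k$, and this expression grows by a factor between $2$ and $4$ per stage. So $\EE_x\tau\lesssim m2^{k_0}\bar L_{k_0}$, where $k_0$ is the first stage from which~\eqref{eq:large-u} always holds. Since $\rho\leq n$, $\tcov\leq2mn$ and $1/\eps\leq n$, we have $k_0\lesssim\log n$ and $\bar L_{k_0}\lesssim\lambda$. By minimality, $2^{k_0}\lesssim\rho\lambda^2+\lambda\sqrt{\rho\,\tcov/m}$. We conclude by~\eqref{eq:tstar}.
\end{proof}

\subsection{Lower bounds for a prescribed cover time}

\begin{proposition}\label{prop:cover-lower}
For $n$ large enough and $1\leq\Gamma\leq\log n$, there are a graph on $n$ vertices with $\tcov\asymp\Gamma\ts$, and a vertex $x$, such that every $\frac14$-safe rule has $\EE_x\tau\gtrsim\sqrt{\ts\tcov}$.
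\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cover-lower}]
Apply Lemma~\ref{lem:single} with $r=\lceil\log n\rceil$, $L=1$ and $J=\lceil\sqrt\Gamma/20\rceil$. It gives $\EE_x\tau\gtrsim J\ts$ and $\ts\asymp mr$, so it suffices to show that $\tcov\asymp mrJ^2$. The gadgets contain at least $s$ leaves, and these form an $r$-separated set. Lemma~\ref{lem:KKLV} gives $\tcov\geq12mrJ^2$.

For the upper bound, consider a $u'$-sample from $x=o$. It misses the leaf of a given pendant edge at $o$ with probability $e^{-u'}$. It fails to cross a given link from end to end with probability at most $e^{-u'/(3r)}$. To see this, replace the link by two pendant copies, one at each of its ends. The first crossing corresponds to the first visit to one of the two new leaves. One of them is within distance $3r$ of $o$, so~\eqref{eq:miss} applies in the component of $o$. There are at most $e^{27J^2}$ links, so for a suitable $u'\asymp rJ^2+\log n\asymp rJ^2$ the sample covers $G$ with probability at least $1/2$. Repeating independent samples gives $\tcov\leq\thit+4mu'\lesssim mrJ^2$.
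\end{proof}

\end{document}
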